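\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\RP}{{\rm P}}
\newcommand{\RE}{{\rm E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\EBIC}{{\rm EBIC}}
\newcommand{\beps}{\bm{\epsilon}}

\begin{document}

\begin{center}
{\large\bf A short proof of the consistency of forward variable selection\\
in ultra-high dimensional varying coefficient models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Forward selection fits a sparse varying coefficient model by adding one covariate at a time until an information criterion rises. Cheng, Honda and Zhang showed that, with spline fits and the EBIC or the BIC, it recovers exactly the relevant covariates in ultra-high dimensions. We give a short, self-contained proof of their result under their assumptions. One scalar exponential bound, which does not involve the submodels, shows that all the sample reductions in the sum of squares are close to their population values. This settles the selection steps, and a chi-squared moment calculation settles the stopping step. No Gram matrix is formed or inverted, and the stability theorem for B-splines is not needed. The proof also makes the selection constant explicit and works under weaker growth conditions.
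\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $(\bm X_i,T_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(\bm X,T,Y)$, where
\begin{equation}
Y=\sum_{j=0}^p\beta_{0j}(T)X_j+\epsilon .
\label{eqn:model}
\end{equation}
Here $\bm X=(X_0,\ldots,X_p)$ with $X_0\equiv1$, the index variable $T$ lies in $[0,1]$, and $\epsilon$ is the regression error. The task is to find $S_0=\{j:\beta_{0j}\not\equiv0\}$ when its size $p_0\ge1$ is small and $p$ may be exponentially large in a power of $n$.

For linear models, Wang \cite{Wang2009} proved that forward regression is screening consistent, meaning that it retains all relevant covariates. Further results on greedy selection in linear models are in \cite{CFLL2015,IL2011,LC2014}, and screening in additive models is treated in \cite{ZDZ2020}. For model (\ref{eqn:model}), Cheng, Honda and Zhang \cite{CHZ2014} combined forward selection by spline least squares with a stopping rule based on the EBIC \cite{CC2008} or the BIC. Their main result, stated as their Theorems 1 and 2, is selection consistency: each step picks a relevant covariate, the procedure does not stop before it reaches $S_0$, and it stops there. We refer throughout to this version, since the later journal version \cite{CHZ2016} is formulated in terms of screening consistency. Their asymptotic setting is
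\begin{equation}
\log p=O(n^{1-c_p}/L),\qquad p_0=O((\log n)^{c_S}),
\label{eqn:growth}
\end{equation}
where $L$ is the dimension of the spline space and $c_p,c_S>0$ are constants.

The proof in \cite{CHZ2014}, which is the only one we know, tracks the vector of B-spline coefficients in each submodel. It starts from eigenvalue bounds for the B-spline basis \cite{HWZ2004}. It then needs concentration of banded Gram matrices, a block inversion formula, a comparison of coefficient vectors with coefficient functions, a second concentration bound modeled on \cite{CHLP2014}, and a perturbation bound for inverse matrices. The stopping step uses an inequality for quadratic forms from \cite{Zhang2010}.

We prove both theorems without these steps. First, we treat $Y$ as one more covariate, and we view a product of two splines merely as a piecewise polynomial. Everything that has to concentrate is then a linear combination of $O(Lp^2)$ scalar averages. The same averages serve every submodel, so uniformity over submodels is automatic. Second, we compare fitted functions instead of coefficient vectors. The estimation error is then bounded in one line by the normal equations, and the reduction in the sum of squares is a squared distance between two fits. Third, the stopping step needs only an expected maximum, which we bound directly. From spline theory we use only the elementary properties of B-splines listed in Section \ref{sec:proofs}.

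The tools are classical, and our contribution is the short route through them. Comparing empirical and theoretical inner products cell by cell, and studying spline least squares through projections, go back to Stone \cite{Stone1994} and Huang \cite{Huang1998,Huang2003}. Wahl \cite{Wahl2014} uses norms of projections for subset selection in additive models. Comparison of a greedy method with its population version appears in \cite{Buhlmann2006,IL2011}. The Gaussian averaging in Lemma \ref{lem:noise} is taken from Hsu, Kakade and Zhang \cite{HKZ2012}. Lemma \ref{lem:gain} quantifies an approximation that \cite{CHZ2014} give as motivation in their equation (10), and the split into bias and projected noise at the stopping step is also theirs.

Section \ref{sec:method} recalls the procedure, Section \ref{sec:theorems} states the assumptions and theorems, and Section \ref{sec:proofs} contains the proofs.

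\section{Method}
\label{sec:method}

For functions on $[0,1]$, $\|\cdot\|_{L_2}$ and $\|\cdot\|_\infty$ are the usual norms, and $|\cdot|$ is the Euclidean norm of a vector. For a function $v$ of $(\bm X,T,Y)$, let $\RE_nv$ be its sample mean, and put $\|v\|_n^2=\RE_nv^2$ and $\|v\|^2=\RE v^2$. If $v$ is built from the data, $\RE v$ and $\|v\|$ are computed with $v$ held fixed. We write $S(l)=S\cup\{l\}$. The letter $C$ denotes positive constants that may differ between appearances. No constant depends on $n$ or on the submodel.

\subsection{Extended marginal model}

The submodels that matter before $S_0$ is reached form the family
\[
\cQ=\{S(l):S\subsetneq S_0,\ l\in S^c\}\cup\{\emptyset\}.
\]
It contains every subset of $S_0$, and its members have at most $p_0$ elements. Let $H_Q$ be the space of functions $\sum_{j\in Q}h_j(T)X_j$ with $h_j\in L_2[0,1]$, where $H_\emptyset=\{0\}$. The extended marginal model for $Q\in\cQ$ is the projection of $Y$ on $H_Q$ in the norm $\|\cdot\|$:
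\[
f_Q=\sum_{j\in Q}\overline\beta_{jQ}(T)X_j .
\]
By (\ref{eqn:riesz}) below, $H_Q$ is closed and the coefficients are unique. As in \cite{CHZ2014}, the model for $S_0$ is the true one, $Y=f_{S_0}+\epsilon$; this is automatic when $\RE(\epsilon\,|\,\bm X,T)=0$. We abbreviate the coefficient of $X_l$ in $f_{S(l)}$ to $\overline\beta_{l|S}$. It is denoted by $\overline\beta_l$ in \cite{CHZ2014}.

Partition $[0,1]$ into consecutive intervals $I_1,\ldots,I_K$ of equal length. The splines of a fixed order $m\ge2$ on this partition are polynomials of degree less than $m$ on each $I_k$, and they form a space of dimension $L=K+m-1$. We take $L=c_Ln^{\kappa_L}$ with $\kappa_L\ge1/5$. For any index set $Q$, let $V_Q$ consist of the members of $H_Q$ with spline coefficients. Let $\widehat f_Q$ minimize $\|Y-v\|_n$ over $v\in V_Q$, and put $\widehat\sigma_Q^2=\|Y-\widehat f_Q\|_n^2$.

\subsection{Forward feature selection procedure}

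For a constant $\eta\ge0$, define
\[
\EBIC(Q)=n\log\widehat\sigma_Q^2+\lambda_n\,\#Q,\qquad
\lambda_n=L(\log n+2\eta\log p).
\]
The choice $\eta=0$ gives the BIC. The procedure starts from a subset of $S_0$, possibly empty. Given the current set $S$, it finds an index $l^*\in S^c$ minimizing $\widehat\sigma^2_{S(l)}$, with ties broken arbitrarily. If $\EBIC(S(l^*))>\EBIC(S)$, it returns $S$. Otherwise it repeats the step with $S(l^*)$ in place of $S$.

\subsection{Sparsity assumptions}

We keep the labels of \cite{CHZ2014} for all assumptions. Put
\[
M_S=\max_{j\in S_0-S}\|\overline\beta_{j|S}\|_{L_2},\qquad
\kappa_n=\min_{S\subsetneq S_0}M_S .
\]

\noindent{\bf Assumption B(1)-(2).}
\begin{description}
\item B(1) For a constant $C_{B1}>0$ and all $S\subsetneq S_0$, $l\in S_0^c$, we have $M_S>C_{B1}\|\overline\beta_{l|S}\|_{L_2}$.
\item B(2) For a constant $c_\beta>0$, we have $n\kappa_n^2>n^{c_\beta}L\max\{\log p,\log n\}$ and $\kappa_n>L/n^{1-c_\beta}$. If $\eta=0$, then also $\log p=o(L\log n)$.
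\end{description}

\section{Assumptions and theoretical properties}
\label{sec:theorems}

The remaining assumptions concern the design, the error and the smoothness of the coefficients. All the constants in them are positive.

\medskip
\noindent{\bf Assumption T.} $T$ has a density that lies between $C_{T1}$ and $C_{T2}$ on $[0,1]$.

\medskip
\noindent{\bf Assumption X.}
\begin{description}
\item X(1) $\max_j|X_j|\le C_{X1}$.
\item X(2) For nonempty $Q\in\cQ$, the eigenvalues of $(\RE\{X_jX_k\,|\,T\})_{j,k\in Q}$ lie in $[C_{X2},C_{X3}]$.
\end{description}

\noindent{\bf Assumption E.}
\begin{description}
\item E(1) $\RE\{\exp(C_{E1}|\epsilon|)\,|\,\bm X,T\}\le C_{E2}$.
\item E(2) $\RE\{\exp(u\epsilon)\,|\,\bm X,T\}\le\exp(C_{E3}u^2/2)$ for all real $u$.
\end{description}

\noindent{\bf Assumption B(3)-(5).}
\begin{description}
\item B(3) $\kappa_n$ is bounded and $\kappa_nL^2\to\infty$.
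\item B(4) $\overline\beta_{jQ}\in C^2[0,1]$ for all $j\in Q\in\cQ$.
\item B(5) $\sum_{j\in Q}\|\overline\beta_{jQ}\|_\infty<C_{B2}$ and $\sum_{j\in Q}\|\overline\beta_{jQ}''\|_\infty<C_{B3}$ for all $Q\in\cQ$.
\end{description}

The error is nondegenerate: $\RE\epsilon^2$ stays bounded away from zero. This is implicit in \cite{CHZ2014}, where $\RE\epsilon^2$ is treated as a positive constant. It enters only in Theorem \ref{thm:stop}(ii), and there it cannot simply be dropped, since for $\epsilon=0$ and constant coefficients both criteria equal $-\infty$.

The following are Theorems 1 and 2 of \cite{CHZ2014}, with the unspecified constant $C_L$ made explicit. Put
\[
a=(C_{T1}C_{X2})^{1/2},\qquad A=(C_{T2}C_{X3})^{1/2}.
\]

\begin{thm}
\label{thm:select}
Suppose that (\ref{eqn:growth}) and Assumptions T, X, B(2)-(5) and E(1) hold, and fix $0<C_L<a/A$. Then, with probability tending to 1,
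\[
\|\overline\beta_{l^*|S}\|_{L_2}>C_LM_S\quad\mbox{for all }S\subsetneq S_0 .
\]
If B(1) holds with $C_{B1}>1/C_L$, then on this event $l^*\in S_0-S$ for all $S\subsetneq S_0$.
\end{thm}

\begin{thm}
\label{thm:stop}
Suppose that (\ref{eqn:growth}) and Assumptions T, X and B(2)-(5) hold.
\begin{description}
\item (i) Under E(1), with probability tending to 1, $\EBIC(S(l^*))<\EBIC(S)$ for all $S\subsetneq S_0$.
\item (ii) Under E(2), with probability tending to 1, $\EBIC(S_0(l))>\EBIC(S_0)$ for all $l\in S_0^c$.
\end{description}
\end{thm}

Since E(2) implies E(1), induction on the steps shows that, under E(2) and B(1) with $C_{B1}>A/a$, the procedure returns $S_0$ with probability tending to 1.

The proofs involve a single error rate,
\[
\delta_n=p_0\rho_n+L^{-2},\qquad\mbox{where}\quad \rho_n=\{L\log(np)/n\}^{1/2}.
\]
Assumption B(2) gives $\rho_n^2\le2n^{-c_\beta}\kappa_n^2$. Hence, by (\ref{eqn:growth}) and B(3),
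\begin{equation}
\delta_n=o(\kappa_n)\quad\mbox{and}\quad\delta_n\to0 .
\label{eqn:rate}
\end{equation}
Apart from the condition on $\log p$ for the BIC, we use (\ref{eqn:growth}), B(2) and B(3) only through (\ref{eqn:rate}). Thus the theorems hold under this weaker requirement, which allows $p_0$ to grow like a small power of $n$.

\section{Proofs}
\label{sec:proofs}

Throughout, $n$ is sufficiently large. We begin with the geometry. Define
\[
\widehat\Delta(S,l)=\|\widehat f_{S(l)}-\widehat f_S\|_n,\qquad
\Delta(S,l)=\|f_{S(l)}-f_S\| .
\]
Pythagoras' theorem gives $\widehat\sigma_S^2-\widehat\sigma_{S(l)}^2=\widehat\Delta(S,l)^2$, so $l^*$ maximizes $\widehat\Delta(S,l)$. Conditioning on $T$ and using Assumptions T and X(2), we get
\begin{equation}
a^2\sum_{j\in Q}\|h_j\|_{L_2}^2\le\Big\|\sum_{j\in Q}h_j(T)X_j\Big\|^2\le A^2\sum_{j\in Q}\|h_j\|_{L_2}^2,\qquad Q\in\cQ .
\label{eqn:riesz}
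\end{equation}
Consequently, for $S\subsetneq S_0$ and $l\in S^c$,
\begin{equation}
a\|\overline\beta_{l|S}\|_{L_2}\le\Delta(S,l)\le A\|\overline\beta_{l|S}\|_{L_2}.
\label{eqn:pop}
\end{equation}
The lower bound holds because $X_l$ has coefficient $\overline\beta_{l|S}$ in $f_{S(l)}-f_S$. The upper bound holds because $f_S$ is the point of $H_S$ nearest to $f_{S(l)}$, and $f_{S(l)}-\overline\beta_{l|S}(T)X_l\in H_S$.

Next we recall Schoenberg's approximation. The B-splines $B_1,\ldots,B_L$ on $[0,1]$ are nonnegative, sum to one, have supports of length at most $m/K$, and satisfy $\sum_kt_kB_k(t)=t$ for certain points $t_k$ in the support of $B_k$ \cite[Chapters IX and XI]{deBoor2001}. Taylor expansion of $\beta(t_k)$ about $t$ therefore gives $|\sum_k\beta(t_k)B_k(t)-\beta(t)|\le(m/K)^2\|\beta''\|_\infty$ for $\beta\in C^2[0,1]$. So, by X(1) and B(4)-(5), for each $Q\in\cQ$ there is a nonrandom $g_Q\in V_Q$ such that, pointwise,
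\begin{equation}
|f_Q-g_Q|\le CL^{-2},\qquad |f_Q|+|g_Q|\le C .
\label{eqn:approx}
\end{equation}

We now state three lemmas, which are proved in Section \ref{sec:lemmas}. The first is the concentration bound, and the second is a deterministic consequence of it.

\begin{lem}
\label{lem:conc}
Under the conditions of Theorem \ref{thm:select}, with probability tending to 1,
\[
|(\RE_n-\RE)(vw)|\le C\delta_n\|v\|\,\|w\|\quad\mbox{and}\quad
|(\RE_n-\RE)(vY)|\le C\delta_n\|v\|
\]
for all $Q\in\cQ$ and all $v,w\in V_Q$.
\end{lem}

\begin{lem}
\label{lem:gain}
On the event of Lemma \ref{lem:conc}, $|\widehat\Delta(S,l)-\Delta(S,l)|\le C\delta_n$ for all $S\subsetneq S_0$ and $l\in S^c$.
\end{lem}

The third is used only for the stopping step. Write $\beps=(\epsilon_1,\ldots,\epsilon_n)^T$.

\begin{lem}
\label{lem:noise}
Let $R_1,\ldots,R_N$ be orthogonal projections in $\RR^n$ of rank at most $d$ that depend only on the design $\{(\bm X_i,T_i)\}_{i=1}^n$. Under E(2), $\RE\max_k|R_k\beps|^2\le4C_{E3}(d+\log N)$.
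\end{lem}

\subsection{Proofs of Theorems \ref{thm:select} and \ref{thm:stop}}

\noindent{\bf Proof of Theorem \ref{thm:select}.}
On the event of Lemma \ref{lem:conc}, Lemma \ref{lem:gain} and (\ref{eqn:pop}) give, for every $S\subsetneq S_0$,
\begin{equation}
A\|\overline\beta_{l^*|S}\|_{L_2}+C\delta_n\ \ge\ \widehat\Delta(S,l^*)\ \ge\ \max_{j\in S_0-S}\widehat\Delta(S,j)\ \ge\ aM_S-C\delta_n .
\label{eqn:chain}
\end{equation}
Since $M_S\ge\kappa_n$, it follows from (\ref{eqn:rate}) that $\|\overline\beta_{l^*|S}\|_{L_2}/M_S\ge a/A-C\delta_n/\kappa_n>C_L$. If $l^*\in S_0^c$, then B(1) makes this ratio less than $1/C_{B1}$, which is impossible when $C_{B1}>1/C_L$.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:stop}.}
(i) On the same event, (\ref{eqn:chain}) gives $\widehat\Delta(S,l^*)\ge a\kappa_n/2$ for every $S\subsetneq S_0$. As $\widehat\sigma_S^2\le\|Y\|_n^2$,
\[
\EBIC(S(l^*))-\EBIC(S)=\lambda_n+n\log\Big(1-\frac{\widehat\Delta(S,l^*)^2}{\widehat\sigma_S^2}\Big)
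\le\lambda_n-\frac{a^2n\kappa_n^2}{4\|Y\|_n^2}.
\]
The right side does not depend on $S$. It is negative with probability tending to 1, because $\RE Y^2\le C$ gives $\|Y\|_n^2=O_p(1)$, while $\lambda_n\le Cn\rho_n^2=o(n\kappa_n^2)$.

(ii) Let $P_Q$ be the orthogonal projection of $\RR^n$ onto the vectors of sample values of functions in $V_Q$. Write $(Y_1,\ldots,Y_n)^T=\bm g+\bm b+\beps$, where $\bm g$ and $\bm b$ hold the sample values of $g_{S_0}$ and $f_{S_0}-g_{S_0}$. By (\ref{eqn:approx}) and $\kappa_L\ge1/5$, we have $|\bm b|^2\le CnL^{-4}\le CL$. For $l\in S_0^c$, the orthogonal projection $R_l=P_{S_0(l)}-P_{S_0}$ has rank at most $L$ and annihilates $\bm g$. So Lemma \ref{lem:noise} gives
\begin{equation}
\max_{l\in S_0^c}n\widehat\Delta(S_0,l)^2=\max_{l\in S_0^c}|R_l(\bm b+\beps)|^2=O_p(L+\log p)=o_p(\lambda_n).
\label{eqn:num}
\end{equation}
The last step uses $L\to\infty$ if $\eta>0$, and $\log p=o(L\log n)$ if $\eta=0$.

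The same lemma and (\ref{eqn:rate}) give $\max_l|P_{S_0(l)}\beps|^2=O_p(p_0L+\log p)=o_p(n)$. Also $|\beps|^2/n=\RE\epsilon^2+o_p(1)$ by Chebyshev's inequality, since E(2) bounds $\RE\epsilon^4$. Thus, uniformly in $l\in S_0^c$,
\begin{equation}
\widehat\sigma_{S_0(l)}=\frac{|(I-P_{S_0(l)})(\bm b+\beps)|}{\sqrt n}
\ge\frac{|\beps|-|P_{S_0(l)}\beps|-|\bm b|}{\sqrt n}=(\RE\epsilon^2)^{1/2}+o_p(1).
\label{eqn:den}
\end{equation}
By (\ref{eqn:num}), (\ref{eqn:den}) and $\log(1+x)\le x$, again uniformly in $l\in S_0^c$,
\[
\EBIC(S_0(l))-\EBIC(S_0)=\lambda_n-n\log\Big(1+\frac{\widehat\Delta(S_0,l)^2}{\widehat\sigma^2_{S_0(l)}}\Big)\ge\lambda_n\{1-o_p(1)\}.
\]
This proves (ii).
\hfill$\Box$

\subsection{Proofs of lemmas}
\label{sec:lemmas}

\noindent{\bf Proof of Lemma \ref{lem:conc}.}
For $1\le k\le K$ and $0\le s\le2m-2$, let $\phi_{ks}(t)=(Kt-k+1)^s\,1\{t\in I_k\}$. Consider the variables
\[
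Z=\phi_{ks}(T)X_jU,\qquad 0\le j\le p,\quad U\in\{X_0,\ldots,X_p,Y\}.
\]
By X(1) and (\ref{eqn:approx}), each satisfies $|Z|\le C(1+|\epsilon|)1\{T\in I_k\}$. Hence E(1) and Assumption T give $\RE\{Z^2e^{c|Z|}\}\le C_1/L$ for some constants $c,C_1>0$. Since $e^x\le1+x+x^2e^{|x|}$, we obtain $\RE e^{u(Z-\RE Z)}\le\exp(C_1u^2/L)$ for $|u|\le c$. As $\rho_n\to0$, we may apply Markov's inequality with $u=\pm\rho_n$, which yields
\[
\RP\big\{|(\RE_n-\RE)Z|>(C_1+3)\rho_n/L\big\}\le2\exp(-3n\rho_n^2/L)=2(np)^{-3}.
\]
There are $O(Lp^2)=O(np^2)$ such variables. So, with probability tending to 1, all of them satisfy $|(\RE_n-\RE)Z|\le C\rho_n/L$. We work on this event.

Let $q$ be a polynomial of degree at most $2m-2$ on each $I_k$, and write $q=\sum_{k,s}c_{ks}\phi_{ks}$. All norms on the polynomials of this fixed degree are equivalent, so $\sum_s|c_{ks}|\le C\int_0^1|\sum_sc_{ks}x^s|\,dx=CK\int_{I_k}|q|$. By linearity,
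\begin{equation}
|(\RE_n-\RE)\{q(T)X_jU\}|\le C\rho_n\int_0^1|q|\qquad\mbox{for all such $q$, $j$ and $U$.}
\label{eqn:key}
\end{equation}
Now let $v=\sum_{j\in Q}h_j(T)X_j$ and $w=\sum_{r\in Q}\widetilde h_r(T)X_r$ belong to $V_Q$. Apply (\ref{eqn:key}) with $(q,U)=(h_j\widetilde h_r,X_r)$ and with $(q,U)=(h_j,Y)$. Summing and using the Cauchy--Schwarz inequality, we get
\begin{align*}
|(\RE_n-\RE)(vw)|&\le C\rho_n\sum_j\|h_j\|_{L_2}\sum_r\|\widetilde h_r\|_{L_2},\\
|(\RE_n-\RE)(vY)|&\le C\rho_n\sum_j\|h_j\|_{L_2}.
\end{align*}
By (\ref{eqn:riesz}), $\sum_j\|h_j\|_{L_2}\le\sqrt{p_0}\,\|v\|/a$, and likewise for $w$. The lemma follows since $p_0\rho_n\le\delta_n$.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{lem:gain}.}
Let $Q\in\cQ$. Taking $w=v$ in Lemma \ref{lem:conc} gives
\begin{equation}
\big|\,\|v\|_n-\|v\|\,\big|\le C\delta_n\|v\|,\qquad v\in V_Q .
\label{eqn:norms}
\end{equation}
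Put $v=\widehat f_Q-g_Q$. The normal equations say that $\RE_n\{(Y-\widehat f_Q)v\}=0$ and $\RE\{(Y-f_Q)v\}=0$. Together with Lemma \ref{lem:conc} and (\ref{eqn:approx}), they give
\[
\tfrac12\|v\|^2\le\|v\|_n^2=(\RE_n-\RE)\{(Y-g_Q)v\}+\RE\{(f_Q-g_Q)v\}\le C\delta_n\|v\| .
\]
Hence $\|\widehat f_Q-f_Q\|\le\|v\|+CL^{-2}\le C\delta_n$. Using this for $Q=S$ and $Q=S(l)$, we see that $\|\widehat f_{S(l)}-\widehat f_S\|$ is within $C\delta_n$ of $\Delta(S,l)$. In particular it is bounded, by (\ref{eqn:approx}). As $\widehat f_{S(l)}-\widehat f_S\in V_{S(l)}$, (\ref{eqn:norms}) shows that it is also within $C\delta_n$ of $\widehat\Delta(S,l)$.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{lem:noise}.}
Condition on the design, and let $\bm\xi$ be an independent standard normal vector in $\RR^n$. Evaluate the middle term below in two ways, integrating first over $\bm\xi$, or first over $\beps$ with the help of E(2):
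\[
\RE\exp\Big(\frac{|R_k\beps|^2}{4C_{E3}}\Big)
=\RE\exp\Big(\frac{\bm\xi^TR_k\beps}{\sqrt{2C_{E3}}}\Big)
\le\RE\exp\Big(\frac{|R_k\bm\xi|^2}{4}\Big)\le2^{d/2}.
\]
The last step holds because $|R_k\bm\xi|^2$ is chi-squared with at most $d$ degrees of freedom. Summing over $k$ and applying Jensen's inequality gives $\RE\max_k|R_k\beps|^2\le4C_{E3}\log(2^{d/2}N)$.
\hfill$\Box$

\end{document}
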